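\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\tC}{\widetilde C}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title{A Dynamical Theory of LoRA at Growing Width and Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marchetta et al.\ describe continual learning with Low-Rank Adaptation (LoRA) by a closed system of ordinary differential equations. They derive it for fixed widths and rank, and for a number of examples proportional to the input dimension $N$. We prove that, with suitably scaled learning rates, the same equations remain valid when the student width $K$, the teacher width $M$ and the rank $L$ grow with $N$, over a number of examples proportional to $(K+M)N$. As long as the ODE solution is regular, the full overlap matrix follows it in operator norm with error $O(\sqrt{(K+M)\log N/N})$, uniformly in the rank. We prove regularity on an initial fraction of this horizon in general, and on any multiple of it for a class of fixed-readout models. A lower bound matches the rate up to the logarithm. At constant effective learning rate, the closure therefore holds up to width $N/\mathrm{polylog}\,N$ and fails at width proportional to $N$. The proof removes a fast rank-two part of the dynamics exactly. It also gives closed formulas for early transfer and forgetting in wide networks.
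\end{abstract}

\section{Introduction}

A pretrained network is commonly adapted to a new task by freezing its weights and training a low-rank correction \cite{hu}. The correction can still damage what the network learned before. \citet{source} study this effect in a two-layer teacher-student model. Their main result is that, as $N\to\infty$ with $K,M,L=O(1)$, online SGD concentrates on a closed system of ODEs, which determines the errors on both tasks.

In applications the width is comparable to the input dimension, and the rank ranges from one to the full width. Extending the theory in this direction meets two obstacles. First, the overlap matrix becomes large, and small errors in its entries can add up to a large error in the loss. Second, a wide network learns slowly. When the teacher is also wide, the first $o(KN)$ examples change only the linear part of the error (Section~\ref{sec:forget}). Existing comparison bounds grow exponentially in the number of examples divided by $N$, so on the scale of $KN$ examples they lose a factor $e^{cK}$. \emph{Up to what size do the equations describe SGD on this longer scale?}

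\paragraph{Main contributions.}
\begin{itemize}
\item \textbf{Closure at growing width and rank.} Let $D=2K+2M$. Theorem~\ref{thm:main} controls all overlaps in operator norm for $\alpha DN$ steps, with error $O(\sqrt{D\log N/N})$. The constant depends on $\alpha$ and on the regularity of the ODE solution, but not on $K,M,L$. Both adapter factors and the readout may be trained, and the SGD noise term of the equations is kept.
\item \textbf{The range of validity.} Theorem~\ref{thm:lower} shows that the error is at least of order $\sqrt{D/N}$. Proposition~\ref{prop:reg} verifies the regularity hypothesis from the initial condition.
\item \textbf{Transfer and forgetting in closed form.} During the first $o(DN)$ examples of Task 2, both errors of a wide network follow explicit curves. The adapter enters them through two scalars, whatever its rank (Corollary~\ref{cor:forget}).
\end{itemize}

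\section{Related Work}

\paragraph{High-dimensional learning dynamics.}
The overlap equations are due to \citet{saad} and were applied to continual learning by \citet{lee}. At fixed width they are justified in \cite{goldt,bgj}, with extensions to other input laws in \cite{cpps,gj}. The closest rigorous results are those of \citet{veiga} and \citet{arnaboldi}, which allow growing width. In our units their bound is an \emph{entrywise} error of order $e^{c\tau}N^{-1/2}$, up to a logarithm, after $\tau N$ steps. It is informative for $\tau=O(\log N)$, and it controls the loss divided by $K^2$. We reach $\tau$ of order $K$ and control the loss divided by $K$. In return we require an odd activation and a stable learning rate.

\paragraph{Wide teachers and separated time scales.}
Rigorous results with a growing number of teacher units include \cite{ren,bevw}, for activations without a linear component. Gradient flow for wide quadratic networks is studied in \cite{martin}. \citet{zhou} treat general activations at proportional width and vanishing learning rate, and assume that their order parameters concentrate. They point out that the linear component is learned much faster than the rest. \citet{demir} analyze proportional width for a teacher of fixed size and $O(N)$ steps. Fast-slow analyses of two-layer networks appear in \cite{bmz,gm,imai}. The idea of passing to coordinates that the fast flow leaves invariant is classical; see \cite{katz} and, for SGD, \cite{lwa}. What we add is an explicit such coordinate for the overlap matrix, with estimates that are uniform in its size.

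\paragraph{Theory of LoRA.}
The model and the equations below are those of \cite{source}. Single-index LoRA dynamics are studied in \cite{nwemadji}, the statics of an attention model in \cite{duranthon}, and learning-rate scaling with rank in \cite{chen}.

\section{Continual Learning with LoRA: Problem Setting}

\paragraph{Teachers, student and protocol.}
Inputs are independent vectors $\xi\sim\mathcal N(0,I_N)$. The activation $g$ is odd and smooth, and it is bounded together with each of its derivatives. Examples are $\tanh$ and the choice $g(x)=\erf(x/\sqrt2)$ of \cite{source}. On task $*\in\{\dagger,\ddagger\}$ the residual and the generalization error are
\[
\Delta=\sum_{k=1}^Kh^*_k\,g\Big(\frac{J_k\xi}{\sqrt N}\Big)-\sum_{j=1}^Mv^*_j\,g\Big(\frac{W^*_j\xi}{\sqrt N}\Big),
\qquad \epsilon^*=\tfrac12\mathbb E\Delta^2 .
\]
Task 1 trains $J$ and $h^\dagger$. Task 2 sets $J=J_s+\gamma L^{-1/2}BA$, where $J_s$ is frozen and $1\le L\le K$. It trains $A$, $B$ and $h^\ddagger$, starting from $A=0$. Each step is a gradient step on $\Delta^2/2$, with step sizes $\eta_J$, $\eta_A$, $\eta_B/N$ and $\eta_h/N$.

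The initial $B$ assigns the hidden units cyclically to the $L$ adapter directions, so it has a single $1$ in each row. In the masked variant (SDGM), the $\kappa$ units with largest $|h^\dagger_k|$ receive zero rows, the others are assigned cyclically, and $B$ is frozen.

\paragraph{One notation for all ranks and both tasks.}
Let $O\in\mathbb R^{K\times L}$ consist of the normalized columns of the initial $B$, completed to an orthonormal family if some of them vanish. Put
\[
\hat A=\frac{\gamma\sqrt K}{L}\,OA,\qquad \hat B=\sqrt{L/K}\,BO^T .
\]
Then $\hat B\hat A=\gamma L^{-1/2}BA$. The initial $\hat B$ is a $K\times K$ matrix whose absolute row and column sums are at most $\sqrt2$, for every $L$.

Stack $J$ (or $J_s$), $\hat A$, $W^\dagger$ and $W^\ddagger$ into $W\in\mathbb R^{D\times N}$, where $D=2K+2M$. Let $P\in\mathbb R^{D\times D}$ be the identity, with $\hat B$ added in the $(J,\hat A)$ block during Task 2. Let $w=(h^\dagger,0,-v^\dagger,0)$ on Task 1 and $w=(h^\ddagger,0,0,-v^\ddagger)$ on Task 2. With $\circ$ denoting the entrywise product, define
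\[
X=\frac{W\xi}{\sqrt N},\qquad Y=PX,\qquad \Delta=\sum_kw_kg(Y_k),\qquad s=\frac{\Delta}{D}\,HP^T\big(w\circ g'(Y)\big).
\]
One SGD step is then
\begin{equation}\label{eq:sgd}
\delta W=-\frac{\theta}{\sqrt N}\,s\xi^T,\qquad
\delta w_k=-\frac{\theta\eta_k}{ND}\,\Delta g(Y_k),\qquad
\delta P_{kl}=-\frac{\theta\eta_{kl}}{ND^2}\,\Delta w_kg'(Y_k)X_l .
\end{equation}
Here $H$ is diagonal, $\theta\in(0,1]$ is a common step-size factor, and frozen coordinates have rate zero. On the trained coordinates,
\[
\theta H_{kk}=D\eta_J\ \text{ or }\ D\eta_A\gamma^2K/L^2,\qquad \theta\eta_k=D\eta_h,\qquad \theta\eta_{kl}=D^2\eta_BL/K .
\]
All our results hold for the general recursion \eqref{eq:sgd}.

\paragraph{Scaling.}
We assume $0\le H_{kk},\eta_k,\eta_{kl}\le R$ for a constant $R\ge1$. For $M=O(K)$ this means
\[
\eta_J,\ \eta_h=O(\theta/K),\qquad \gamma^2\eta_A=O(\theta L^2/K^2),\qquad \eta_B=O(\theta/(KL)).
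\]
At fixed sizes this is no restriction. Time is $\tau=\mu/n$, where $\mu$ counts examples and $n=N/\theta$. The main case is $\theta=1$, $n=N$.

\section{A Dynamical Theory at Growing Width and Rank}

\paragraph{Order parameters and equations.}
The state is $S=(C,w,P)$, where $C=WW^T/N$ contains all student, teacher and adapter overlaps. Write $\av\cdot$ for the average over $X\sim\mathcal N(0,C)$. The equations of \cite{source} are the case $\theta=1$ of
\begin{equation}\label{eq:ode}
\dot C=-\av{sX^T+Xs^T}+\theta\av{ss^T},\quad
\dot w_k=-\frac{\eta_k}{D}\av{\Delta g(Y_k)},\quad
\dot P_{kl}=-\frac{\eta_{kl}w_k}{D^2}\av{\Delta g'(Y_k)X_l}.
\end{equation}
We write $S^\mu$ for the SGD state and $\bar S(\tau)$ for a solution of \eqref{eq:ode}. Solutions are unique and global (Appendix~\ref{app:fast}).

Let $\|\cdot\|$ be the operator norm, $|\cdot|$ the Euclidean norm, and $|\cdot|_\infty$ the largest absolute entry. Let $[P]$ be the largest absolute row or column sum of $P$. We compare states in the distance
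\[
\|S-S'\|=\|C-C'\|+|w-w'|_\infty+D|P-P'|_\infty .
\]
With readouts of order one the errors $\epsilon^*$ are $O(D)$, and $\epsilon^*/D$ is Lipschitz in this distance (Lemma~\ref{lem:gauss}).

\paragraph{Regular states.}
Define
\begin{equation}\label{eq:defs}
\begin{gathered}
a_k=\av{g'(Y_k)},\qquad u=P^T(w\circ a),\qquad p=Hu/D,\qquad \lambda=u\cdot p,\\
\rho=Cu,\qquad m=u\cdot\rho/D,\qquad \nu=\av{\Delta^2}/D-m .
\end{gathered}
\end{equation}
The linear part of the residual is $u\cdot X$. Thus $m$ and $\nu$ are the linear and nonlinear parts of the normalized loss. The effective learning rate $\theta\lambda$ equals $\eta_J|h^\dagger\circ a|^2$ on Task 1 and $\eta_A\gamma^2|B^T(h^\ddagger\circ a)|^2/L$ on Task 2, with $a$ restricted to the student units.

A state is \emph{$R$-bounded} if $\|C\|$, $|w|_\infty$ and $[P]$ are at most $R$. It is \emph{$R$-regular} if in addition
\[
\lambda\ge1/R,\qquad \theta\lambda\le2-1/R .
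\]
The last inequality is the usual stability condition of online least squares.

\begin{theorem}[Closure, uniformly in width and rank]\label{thm:main}
There are constants $c_1=c_1(R,g)$ and $c_2$ with the following property. Let $\alpha>0$, $n\ge3$ and $D\le n/(\log n)^{c_2}$, and suppose that
\[
\cE:=c_1e^{c_1\alpha}\Big(\|S^0-\bar S(0)\|+\sqrt{D\log n/n}\Big)\le1 .
\]
\begin{enumerate}
\item[(a)] If $\bar S$ is $R$-regular on $[0,\alpha D]$, then with probability at least $1-n^{-10}$,
\[
\max_{\mu\le\alpha Dn}\|S^\mu-\bar S(\mu/n)\|\le\cE .
\]
\item[(b)] If $\bar S$ is only $R$-bounded on $[0,\alpha]$, the same bound holds for $\mu\le\alpha n$.
\end{enumerate}
\end{theorem}

At fixed $K,M,L$, part (b) gives the limit stated in \cite{source}. That case is also within reach of \cite{goldt,bgj}. The main result is part (a), whose horizon is $D$ times longer at no cost in the exponent.

For the Gaussian teachers and initial weights of \cite{source} and $D\le N$, the initial distance from the idealized overlaps is $O(\sqrt{(D+\log N)/N})$ with high probability \cite[Theorem 4.6.1]{vershynin}. One may also start the ODE at $S^0$. Widths proportional to $N$ are then covered if $\theta\le(\log N)^{-c}$ for a large enough $c$.

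\begin{theorem}[The rate is optimal up to the logarithm]\label{thm:lower}
There is $c=c(R,g)>0$ with the following property. Let $D,n\ge1/c$. Suppose that $S^0=\bar S(0)$ is $R$-regular, with $\av{\Delta^2}\ge D/R$ and $\tr C\ge D/R$. Then, with probability at least $c$,
\[
\max_{\mu\le n}\|S^\mu-\bar S(\mu/n)\|\ge c\min\{1,\sqrt{D/n}\}.
\]
\end{theorem}

In particular, at $\theta=1$ the closure in this distance requires $K+M=o(N)$.

\paragraph{When the solution stays regular.}
The hypothesis of Theorem~\ref{thm:main} concerns only the deterministic solution. The next result derives it from the initial condition. Given a partition of $\{1,\dots,D\}$ into blocks, let $|A|_\off$ be the largest Euclidean norm of a row or column of $A$ after its diagonal blocks are set to zero. When $w$ and $P$ are frozen, $\lambda$ is a function of the variances $q_k=\av{Y_k^2}$ alone.

\begin{proposition}\label{prop:reg}
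Let $\bar S(0)$ be $R$-regular.
\begin{enumerate}
\item[(i)] There are $R'$ and $\alpha_0>0$, depending only on $R,g$, such that $\bar S$ is $R'$-regular on $[0,\alpha_0D]$.
\item[(ii)] Suppose that $w$ and $P$ are frozen, that $P$ is block diagonal with blocks of size at most $R$, and that
\begin{equation}\label{eq:star}
\lambda(q)\ge\frac1{R(1+|q|_\infty)},\qquad \theta\lambda(q)\le2-\frac1R\qquad\text{for all }q\in[0,\infty)^D .
\end{equation}
Put $\varepsilon=D^{-1/2}+|\bar C(0)|_\off$. For every $\alpha$ there are $R',R''$, depending only on $R,g,\alpha$, such that if $\varepsilon\le1/R''$, then $\bar S$ is $R'$-regular and $|\bar C|_\off\le R''\varepsilon$ on $[0,\alpha D]$.
\end{enumerate}
\end{proposition}

For the error function, $a_k=\sqrt{2/\pi}\,(1+q_k)^{-1/2}$. For full fine-tuning, and for SDGM with $\kappa=K-L$, condition \eqref{eq:star} therefore holds as soon as it holds at $q=0$. The idealized teacher overlaps of \cite{source} are $I$, $cI$ and $I$. For $K=O(M)$ they are block diagonal when each block contains one unit of each teacher, together with boundedly many student units and their adapter rows. The student may start isotropic, or already aligned with the teacher units in its block. Part (ii) returns the same block structure, so it can be applied again on the next task.

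\paragraph{The sequential protocol.}
At the task switch, $C$ is unchanged while $w$ and $P$ are reset. We can therefore apply Theorem~\ref{thm:main} twice, the second time conditionally on Task 1. If both ODE phases are regular, the overlaps, $\epsilon^\dagger/D$ and $\epsilon^\ddagger/D$ obey a bound of the same form throughout training. For SDGM, the second ODE is run with the mask that SGD selected. This mask equals the one predicted by the first ODE whenever the $\kappa$-th and $(\kappa+1)$-th largest values of $|\bar h_k^\dagger|$ differ by more than $2\cE$. Merging the adapter into $J$ is a Lipschitz map of the state, so the argument extends to any fixed number of tasks.

\paragraph{Why the error does not grow like $e^{cD}$.}
We show that $\dot C=-(py^T+yp^T)+Z$ for a vector $y$ and a matrix $Z$, where $Z$ is of order $1/D$ after a short transient. The oblique projection $\Pi=I-pu^T/\lambda$ annihilates $p$. Hence the large term drops out of the equation for
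\[
\tC=\Pi C\Pi^T .
\]
The projection itself moves slowly, because the rank-two term changes each variance at rate only $O(1/D)$. The remaining coordinates are $\rho$ and $m$. They are damped at rates $\lambda$ and $\lambda(2-\theta\lambda)$, and they determine $C$ through the identity
\begin{equation}\label{eq:recon}
C=\tC+\frac{p\rho^T+\rho p^T}{\lambda}-\frac{Dm}{\lambda^2}\,pp^T .
\end{equation}
The same projection removes the largest part of the SGD noise. That part would otherwise accumulate to order $D/\sqrt n$.

\section{Stability and Plasticity in Wide Networks}\label{sec:forget}

The fast equations can be solved. Put the task switch at $\tau=0$. Let $w^\dagger=(h^\dagger,0,-v^\dagger,0)$, with $|w^\dagger|_\infty\le R$, and let $u^\dagger=P^T(w^\dagger\circ a)$. Evaluate at the switch the quantities \eqref{eq:defs} for Task 2, together with
\[
\varphi=\frac{u^\dagger\cdot p}{\lambda}=\frac{(h^\dagger\circ a)^TBB^T(h^\ddagger\circ a)}{|B^T(h^\ddagger\circ a)|^2},\qquad
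\psi=\frac{u^\dagger\cdot\rho}{D}-\varphi m .
\]

\begin{corollary}\label{cor:forget}
Suppose that $\bar S$ is $R$-regular on $[0,\tau]$, and set
\[
\mathcal T(\tau)=\Big(m-\frac{\theta\lambda\nu}{2-\theta\lambda}\Big)\big(1-e^{-\lambda(2-\theta\lambda)\tau}\big).
\]
Then, along $\bar S$ and up to errors $O(D^{-1/2}+\tau/D)$,
\[
\frac{2}{D}\big(\epsilon^\ddagger(0)-\epsilon^\ddagger(\tau)\big)=\mathcal T(\tau),\qquad
\frac{2}{D}\big(\epsilon^\dagger(\tau)-\epsilon^\dagger(0)\big)=-\varphi^2\mathcal T(\tau)-2\varphi\psi\,(1-e^{-\lambda\tau}).
\]
The nonlinear part $\nu$ of the loss changes by $O(D^{-1/2}+\tau/D)$.
\end{corollary}

Theorem~\ref{thm:main} transfers these formulas to SGD. For $\tau=o(D)$ the adapter matters only through its speed $\lambda$ and its orientation $\varphi$. An adapter with $\varphi=0$ causes no forgetting at leading order, whatever its rank. This gives a precise form, for wide networks, to the observation in \cite{source} that the orientation of the update matters. The corollary also shows that no horizon shorter than that of Theorem~\ref{thm:main}(a) can change the nonlinear part of the loss at leading order.

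\section{Discussion and Conclusions}

The LoRA equations do not require the widths or the rank to be bounded. For regular solutions they hold up to $D$ of order $n/\mathrm{polylog}\,n$, over $\alpha Dn$ examples, and this range cannot be enlarged by more than logarithmic factors.

The result has limits. We use oddness to remove a constant mode of the residual, so ReLU is not covered. At growing width the readout and the factor $B$ must be trained at the slow rates of Section 3, and the readout must be large enough to keep $\lambda$ away from zero. Outside Proposition~\ref{prop:reg}(ii), regularity beyond $\alpha_0D$ remains a hypothesis on the ODE. Specialization of a wide student from a random start is predicted to take longer than our horizon \cite{zhou}. Finally, Theorem~\ref{thm:lower} concerns the full state, and scalar errors may concentrate in a wider range.

\appendix

\section{Gaussian integrals}

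Constants in $\lesssim$ depend only on $R$ and $g$, unless stated otherwise. The estimates of Appendices A and B are also used with $4R$ in place of $R$. We write $U=O_*(x)$ if the $L^r$ norm of $U$ is $\lesssim r^cx$ for all $r\ge2$, with $c$ absolute. Such bounds multiply, by H\"older's inequality.

Put $\Sigma=PCP^T$, the covariance of $Y$, and $b_k=\av{g'''(Y_k)}$. Let $\phi$ be $g$ or one of its derivatives. For $c\in\mathbb R^D$ define
\[
F_{c,\phi}=\sum_kc_k\big(\phi(Y_k)-\av{\phi(Y_k)}\big).
\]
Since $g$ is odd, $\Delta=F_{w,g}$.

\begin{lemma}\label{lem:gauss}
Let $Y\sim\mathcal N(0,\Sigma)$ in any dimension, with $\|\Sigma\|\lesssim1$. Then $F_{c,\phi}=O_*(|c|)$. For $j\le4$, the map $\Sigma\mapsto\av{F_{c_1,\phi_1}\cdots F_{c_j,\phi_j}}$ is bounded, and Lipschitz in operator norm, with both constants $\lesssim\prod_i|c_i|$.
\end{lemma}

\begin{proof}
The variable $F_{c,\phi}$ is a centered, $O(|c|)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives the first claim, and H\"older's inequality gives boundedness.

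Along a segment $\Sigma+tE$, Price's identity reads
\[
\frac{d}{dt}\av{\Psi}=\av{\partial_t\Psi}+\tfrac12\sum_{k,l}E_{kl}\av{\partial_k\partial_l\Psi}.
\]
It extends to singular covariances by continuity. Take $\Psi=\prod_iF_{c_i,\phi_i}$. The terms with both derivatives on factor $i$ combine with the derivative of its centering, and replace that factor by $\frac12F_{c_i\circ\diag E,\,\phi_i''}$. Each other term replaces two factors by $(c_i\circ\phi_i'(Y))^TE\,(c_{i'}\circ\phi_{i'}'(Y))$, which is pointwise $\lesssim\|E\||c_i||c_{i'}|$. H\"older's inequality finishes the proof.
\end{proof}

We will also use the standard covariance identity
\begin{equation}\label{eq:cov}
\Cov(\Psi_1(Y),\Psi_2(Y))=\int_0^1\av{\nabla\Psi_1(Y)\cdot\Sigma\nabla\Psi_2(Y^t)}\,dt .
\end{equation}
Here $(Y,Y^t)$ is centered Gaussian, with marginal covariances $\Sigma$ and cross-covariance $t\Sigma$.

\paragraph{Two classes of functions.}
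Let $f$ be a function of the state with values in a normed space. The following bounds are required for all $R$-bounded states $S,S'$, or for all $R$-regular ones if $f$ involves $1/\lambda$. We write $f\in\cL(x)$ if
\[
\|f(S)\|\lesssim x,\qquad \|f(S)-f(S')\|\lesssim x\|S-S'\| .
\]
We write $f\in\cA(x)$ if
\[
\|f(S)\|\lesssim x(1+|\rho|_\infty),\qquad
\|f(S)-f(S')\|\lesssim x\big((1+|\rho'|_\infty)\|S-S'\|+|\rho-\rho'|_\infty\big).
\]
Matrices carry the operator norm unless stated otherwise.

We have $\|P\|\le[P]$ and $[P-P']\le D|P-P'|_\infty$. So $P$ and $P^T$ lie in $\cL(1)$ as operators on both $\ell^2$ and $\ell^\infty$. It follows that $\Sigma,\lambda,m\in\cL(1)$, that $q,a,b,u,Dp\in\cL(1)$ in $\ell^\infty$, and that $\rho\in\cL(\sqrt D)$ in $\ell^2$. For bounded bilinear products,
\[
\cL(x)\cL(x')\subset\cL(xx'),\qquad \cL(x)\cA(x')\subset\cA(xx'),\qquad \cL(x)\subset\cA(x)\subset\cL(x\sqrt D).
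\]
The expectation in Lemma~\ref{lem:gauss} is multilinear in the $c_i$. It therefore lies in $\cL(\prod x_i)$ when $c_i\in\cL(x_i)$ in $\ell^2$. In particular $\av{\Delta^2}\in\cL(D)$ and $\nu\in\cL(1)$.

Apply \eqref{eq:cov} to $\Delta$ and $\phi(Y_k)$. With $\Sigma_k$ the $k$-th row of $\Sigma$, we have $(\Sigma\nabla\Delta)_k=(P\rho)_k+F_{\Sigma_k\circ w,\,g'}$, and $\Sigma_k\circ w\in\cL(1)$ in $\ell^2$. Lemma~\ref{lem:gauss}, applied to $(Y,Y^t)$, gives uniformly in $k$
\begin{equation}\label{eq:row}
\av{\Delta\phi(Y_k)}-\av{\phi'(Y_k)}(P\rho)_k\in\cL(1).
\end{equation}
Define
\[
G=\diag(w)\Cov(g'(Y))\diag(w)+\diag\big(w\circ\av{\Delta g''(Y)}\big),\qquad G_0=G-\diag(w\circ b\circ P\rho).
\]
Lemma~\ref{lem:gauss} and \eqref{eq:row} show that $G_0\in\cL(1)$ and $G\in\cA(1)$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\av{\Delta X}=\rho,\qquad \av{\Delta\,(w\circ g'(Y))X^T}=(w\circ a)\rho^T+GPC .
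\end{equation}

\section{Fast and slow order parameters}\label{app:fast}

Let $z=(w,DP,q)$, with the norm $|\cdot|_\infty$. The quantities $u,Dp,\lambda,\Pi$ are smooth functions of $z$. Near regular states their first two derivatives are bounded, with $u,Dp$ measured in $\ell^\infty$ and $\Pi$ in the norm $D|\cdot|_\infty$, which dominates the operator norm. A dot denotes the derivative along \eqref{eq:ode}, viewed as a function of the state.

\begin{lemma}\label{lem:fast}
On bounded states, $\dot S\in\cL(1)$. On regular states, $\dot z$ and $\dot{\tC}$ lie in $\cA(1/D)$, and
\begin{align}
\dot\rho&=-\lambda\rho+\big(\theta\lambda(m+\nu)-m\big)Dp+r, & r&\in\cL(1)\text{ in }\ell^2,\label{eq:rho}\\
\dot m&=-\lambda(2-\theta\lambda)m+\theta\lambda^2\nu+r_1, & r_1&\in\cL(D^{-1/2}).\label{eq:m}
\end{align}
For two regular states,
\begin{equation}\label{eq:nu}
|\nu-\nu'|\lesssim\|\tC-\tC'\|+|z-z'|_\infty+\|S-S'\|/D .
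\end{equation}
\end{lemma}

\begin{proof}
\emph{The overlap equation.} Write $s=\Delta(p+e)$, where $e=HP^T(w\circ(g'(Y)-a))/D$, and put $\zeta=\av{\Delta^2e}$. For a unit vector $c$, the variable $c\cdot e$ equals $F_{c',g'}$ with $c'=w\circ PHc/D\in\cL(1/D)$. Lemma~\ref{lem:gauss} gives $\zeta\in\cL(1)$ in $\ell^2$ and $\av{\Delta^2ee^T}\in\cL(1/D)$. By \eqref{eq:stein},
\begin{equation}\label{eq:split}
\begin{gathered}
\dot C=-(py^T+yp^T)+Z,\qquad y=\rho-\tfrac\theta2\av{\Delta^2}p-\theta\zeta,\\
Z=-\frac1D\big(HP^TGPC+CP^TGPH\big)+\theta\av{\Delta^2ee^T}.
\end{gathered}
\end{equation}
Thus $Z\in\cA(1/D)$, while $y\in\cA(1)$ in $\ell^\infty$ and $y\in\cL(\sqrt D)$ in $\ell^2$. It follows that $\dot C\in\cL(1)$. The same bounds give $\av{ss^T}\in\cL(1)$.

\emph{The slow variables.} By \eqref{eq:row} and \eqref{eq:stein}, $\dot w$ and $D\dot P$ lie in $\cA(1/D)$ entrywise. This proves $\dot S\in\cL(1)$. Next,
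\[
\dot q_k=-2(Pp)_k(Py)_k+(PZP^T)_{kk}+2(\dot PCP^T)_{kk}\in\cA(1/D).
\]
Hence $\dot z$, $\dot u$ (in $\ell^\infty$) and $\dot\Pi$ lie in $\cA(1/D)$. Since $\Pi p=0$,
\begin{equation}\label{eq:tC}
\dot{\tC}=\Pi Z\Pi^T+\dot\Pi C\Pi^T+\Pi C\dot\Pi^T\in\cA(1/D).
\end{equation}

\emph{The fast variables.} Substituting \eqref{eq:split} into $\dot\rho=\dot Cu+C\dot u$ gives \eqref{eq:rho}, with
\begin{equation}\label{eq:r}
r=\theta(\zeta\cdot u)p+\theta\lambda\zeta+Zu+C\dot u .
\end{equation}
In $\ell^2$, the first two terms lie in $\cL(1)$ and the last two lie in $\cA(D^{-1/2})\subset\cL(1)$. Differentiating $m=u\cdot\rho/D$ gives \eqref{eq:m}, with $r_1=(u\cdot r+\dot u\cdot\rho)/D$.

\emph{The nonlinear loss.} Fix $w$ and differentiate with respect to $\Sigma$ in a direction $E$. By Price's identity, the derivative of $\av{\Delta^2}$ is $(w\circ a)^TE(w\circ a)+\tr(EG)$. Since $da_k/dq_k=b_k/2$, the derivative of $Dm=(w\circ a)^T\Sigma(w\circ a)$ is $(w\circ a)^TE(w\circ a)+\tr(E(G-G_0))$. The derivative of $D\nu$ is therefore $\tr(EG_0)$.

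Changing $C$ to $C'$ thus changes $\nu$ by $\lesssim\|C-C'\|_1/D$, where $\|\cdot\|_1$ is the nuclear norm. By \eqref{eq:recon}, $C-C'$ differs from $\tC-\tC'$ by a matrix of rank at most four and of norm $\lesssim\|S-S'\|$. Hence $\|C-C'\|_1\lesssim D\|\tC-\tC'\|+\|S-S'\|$. Changing $w$ and $P$ afterwards costs $\lesssim|z-z'|_\infty$, because $\nu\in\cL(1)$. This proves \eqref{eq:nu}.
\end{proof}

\paragraph{Existence.}
The vector field is locally Lipschitz on $\{C\succeq0\}$. By \eqref{eq:stein}, $\dot C=-VC-CV^T+\theta\av{ss^T}$ for a matrix $V$. So $C+t\dot C$ is within $O(t^2)$ of the positive semidefinite cone, and Nagumo's theorem gives a unique local solution. At fixed $D$, boundedness of $g$ gives a linear differential inequality for $|w|$. Boundedness of $g'$ then gives one for $\tr C+\tr PP^T$. Hence the solution is global.

\paragraph{The transient.}
Along an $R$-regular solution, \eqref{eq:rho} reads $\dot\rho=-\lambda\rho+O(1)$ in $\ell^\infty$, and $|\rho(0)|_\infty\lesssim\sqrt D$. Therefore
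\begin{equation}\label{eq:omega}
1+|\bar\rho(\tau)|_\infty\lesssim\omega(\tau):=1+\sqrt D\,e^{-\tau/(4R)},\qquad \frac1D\int_0^\tau\omega\lesssim\frac\tau D+D^{-1/2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

Put $\beta=\sqrt{D\log n/n}$. Taking $c_1$ large, the hypothesis $\cE\le1$ makes $n$ large, makes $\beta$ and $\|S^0-\bar S(0)\|$ small, and gives $\alpha\le\log n$. Let $\mu_*$ be the first step at which $S^\mu$ is not $2R$-regular, capped at $\lfloor\alpha Dn\rfloor$. For a function $f$ of the state, set $d_f^\mu=f(S^\mu)-f(\bar S(\mu/n))$, and define $N_f^\mu$ by
\begin{equation}\label{eq:rec}
d_f^{\mu+1}=d_f^\mu+\frac1n\big(\dot f(S^\mu)-\dot f(\bar S(\mu/n))\big)+N_f^\mu .
\end{equation}

\subsection*{The noise}

\begin{lemma}\label{lem:noise}
In case (a), with probability at least $1-n^{-10}$, every step before $\mu_*$ has $\|\delta S\|\lesssim\beta$, and for all $\mu_1\le\mu_2\le\mu_*$,
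\[
\Big|\sum_{\mu<\mu_2}N_z^\mu\Big|_\infty+\Big\|\sum_{\mu<\mu_2}N_{\tC}^\mu\Big\|\lesssim(1+\alpha)\beta,
\]
\[
\Big|\sum_{\mu_1\le\mu<\mu_2}N_\rho^\mu\Big|_\infty+\Big|\sum_{\mu_1\le\mu<\mu_2}N_m^\mu\Big|\lesssim\beta\qquad\text{if }\mu_2-\mu_1\le n .
\]
\end{lemma}

\begin{proof}
All moments below are conditional on the current state. We write $\ell$ for a fixed power of $\log n$, which may change from line to line.

\emph{One step.} With $\chi=|\xi|^2/N$,
\begin{equation}\label{eq:step}
n\,\delta C=-sX^T-Xs^T+\theta\chi\,ss^T .
\end{equation}
The variables $\chi$, $X_k$ and $|s|$ are $O_*(1)$. The variables $\Delta$ and $|X|$ are $O_*(\sqrt D)$, and $|s|_\infty=O_*(D^{-1/2})$. Also $|e|\lesssim D^{-1/2}$, and $c\cdot e=O_*(1/D)$ for each unit vector $c$. Hence $\|\delta S\|=O_*(\sqrt D/n)$.

The first-order change $\delta_1z=z'(S)[\delta S]$ has entries $O_*(1/(n\sqrt D))$. For $w$ and $DP$ this is read from \eqref{eq:sgd}. For $q$ it follows from
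\[
\delta_1q_k=\frac1n\big(-2(Ps)_kY_k+\theta\chi(Ps)_k^2\big)+2(\delta P\,CP^T)_{kk}.
\]
Taking a maximum over the entries gives $|\delta_1z|_\infty=O_*(1/n)$. Outside an event whose probability is smaller than any power of $n$, every step before $\mu_*$ satisfies
\begin{equation}\label{eq:good}
\|\delta S\|\le\ell\sqrt D/n,\qquad |\delta_1z|_\infty\le\ell/(n\sqrt D).
\end{equation}
On this event $S^{\mu_*}$ is $4R$-regular.

We split $N_f$ into the martingale difference $f'(S)[\delta S-\mathbb E\delta S]$ and three remainders: a bias, a Taylor remainder, and the discretization error of the ODE.

\emph{Bias.} The only difference between $\mathbb E\delta S$ and $\dot S/n$ is
\[
\frac\theta n\,\mathbb E[(\chi-1)ss^T]=\frac2{n^2}\,\frac{d}{dt}\Big|_{t=1}\av{ss^T}_{tC}.
\]
This identity comes from differentiating the density of $\mathcal N(0,tI_N)$. Its norm is $\lesssim n^{-2}$, because $\av{ss^T}\in\cL(1)$. The functions $z,\tC,m,\rho/\sqrt D$ have bounded first derivatives. So the bias is $\lesssim n^{-2}$ for $z,\tC,m$, and $\lesssim\sqrt Dn^{-2}$ for $\rho$ in $\ell^2$.

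\emph{Discretization.} The same bounds hold, since $\dot S,\dot z,\dot{\tC},\dot m\in\cL(1)$ and $\dot\rho\in\cL(\sqrt D)$.

\emph{Taylor remainder.} Each of $q$, $\tC$, $\rho$ and $m$ is affine in $C$, with coefficients that are smooth in $z$. Every second-order term therefore contains a factor $\delta z$. By \eqref{eq:good},
\[
|\delta z|_\infty\big(\|\delta C\|+|\delta z|_\infty\big)\le\ell/n^2 .
\]
Apply this first to $q=\diag(PCP^T)$ and then to the other three. The remainders are at most $\ell/n^2$ for $z,\tC,m$, and at most $\ell\sqrt D/n^2$ for $\rho$.

In total, the remainders contribute at most $\alpha D\ell/n$ to the slow sums and $\sqrt D\ell/n$ to the fast sums. For $c_2$ large, these are $\lesssim\alpha\beta$ and $\lesssim\beta$ respectively.

\emph{Martingales.} The matrix Freedman inequality \cite{tropp} applies to a symmetric $D\times D$ martingale whose increments have norm at most $b_0$ and whose predictable quadratic variation has norm at most $v$. It bounds the probability that the norm of the martingale ever exceeds $x$ by
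\[
2D\exp\Big(-\frac{x^2/2}{v+b_0x/3}\Big).
\]
All our increments are $O_*(\sqrt D/n)$. We truncate them at $b_0=\ell\sqrt D/n$ and recenter, which changes the probabilities and the means by less than any power of $n$. The resulting bound is $\lesssim\sqrt{v\log n}+\beta$. It fails with probability small enough for a union bound over all entries and starting points. It remains to estimate $v$.

For an entry of $z$, the variance per step is $\lesssim1/(n^2D)$, so $v\lesssim\alpha/n$.

For $\tC$, the first-order change is $\Pi\,\delta C\,\Pi^T$ plus terms of norm $\lesssim|\delta_1z|_\infty=O_*(1/n)$. Since $\Pi p=0$, \eqref{eq:step} gives
\[
n\,\Pi\,\delta C\,\Pi^T=\Pi U\Pi^T,\qquad U=-\Delta(eX^T+Xe^T)+\theta\chi\Delta^2ee^T .
\]
For a unit vector $c$,
\[
|Uc|\le|\Delta||e||X\cdot c|+|\Delta||X||e\cdot c|+\chi\Delta^2|e||e\cdot c|=O_*(1).
\]
So the matrix variance per step is $\lesssim n^{-2}$, and $v\lesssim\alpha D/n$.

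For $\rho_k$, the first-order change is $(\delta C\,u)_k+(Cu'(z)[\delta_1z])_k$. Both terms are $O_*(\sqrt D/n)$. For the first, use \eqref{eq:step} with $X\cdot u=O_*(\sqrt D)$ and $s\cdot u=O_*(\sqrt D)$. The first-order change of $m$ is also $O_*(\sqrt D/n)$. Over $n$ steps this gives $v\lesssim D/n$ in both cases.
\end{proof}

\subsection*{Part (b)}

Cap the time at $\alpha n$, and stop when $S^\mu$ is no longer $2R$-bounded. Use \eqref{eq:rec} with $f=S$. There is no Taylor remainder. The bias and the discretization error are $\lesssim n^{-2}$ per step, and the increments are $O_*(\sqrt D/n)$. Freedman's inequality, applied to $C$ and to each entry of $w$ and $DP$, bounds the partial sums of $N_S$ by a constant times $(1+\alpha)\beta$. Since $\dot S\in\cL(1)$, Gr\"onwall's inequality gives the claimed bound up to the stopping time. For $c_1$ large this bound is too small for the stopping to occur.

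Part (b), with $\alpha D$ in place of $\alpha$, also proves part (a) for $D$ below any fixed constant. We may therefore assume that $D$ is large.

\subsection*{Part (a)}

Work on the event of Lemma~\ref{lem:noise}, with $\mu\le\mu_*$. Set
\[
\beta_1=\|S^0-\bar S(0)\|+(1+\alpha)\beta,\qquad
E_\mu=\max_{j\le\mu}\|d_S^j\|,\qquad
E^s_\mu=\max_{j\le\mu}\big(|d_z^j|_\infty+\|d_{\tC}^j\|\big).
\]

We use one elementary fact. Suppose that $x_{j+1}=(1-l_j/n)x_j+f_j/n+N_j$, where $l_0\le l_j\lesssim1$ for a constant $l_0>0$. Suppose also that sums of at most $n$ consecutive $N_j$ have norm $\lesssim\beta$. Then
\begin{equation}\label{eq:damp}
\|x_\mu\|\lesssim e^{-l_0\mu/n}\|x_0\|+\frac1n\sum_{j<\mu}e^{-l_0(\mu-j)/n}\|f_j\|+\beta .
\end{equation}
To see this, use variation of constants. The weights $\prod_{j<i<\mu}(1-l_i/n)$ are monotone in $j$. Summation by parts thus bounds the noise in each window of $\lfloor n\rfloor$ steps by a constant times $\beta$ times the largest weight in that window. These largest weights decay geometrically. The argument is pathwise, so the $l_j$ may be random.

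\emph{Step 1: the slow error controls the full error.} Apply \eqref{eq:damp} to $d_m$, using \eqref{eq:m} and the damping $\lambda(2-\theta\lambda)$ of the SGD state. By \eqref{eq:nu}, the forcing is $\lesssim E^s_j+D^{-1/2}E_j$. Hence
\[
|d_m^\mu|\lesssim\beta_1+E^s_\mu+D^{-1/2}E_\mu .
\]
Next apply \eqref{eq:damp} to $d_\rho$, with the damping $\lambda$ of the SGD state. By \eqref{eq:rho}, the forcing is
\begin{equation}\label{eq:force}
-d_\lambda\,\bar\rho+d_{(\theta\lambda(m+\nu)-m)Dp}+d_r .
\end{equation}
In the norm $|\cdot|/\sqrt D$, this is $\lesssim|d_z|_\infty+|d_m|+|d_\nu|+D^{-1/2}E_j$. So $|d_\rho^\mu|/\sqrt D$ obeys the same bound as $|d_m^\mu|$. Identity \eqref{eq:recon} now gives $E_\mu\lesssim\beta_1+E^s_\mu+D^{-1/2}E_\mu$. For $D$ large the last term is absorbed:
\begin{equation}\label{eq:step1}
E_\mu\lesssim\beta_1+E^s_\mu .
\end{equation}

\emph{Step 2: an entrywise bound on $d_\rho$.} By \eqref{eq:omega}, the forcing \eqref{eq:force} is $\lesssim\omega(j/n)E_j$ in $\ell^\infty$. The initial error satisfies $|d_\rho^0|_\infty\lesssim\sqrt D\beta_1$. The damping is at least $1/(2R)$, which is twice the decay rate in $\omega$. Therefore \eqref{eq:damp} gives
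\[
|d_\rho^\mu|_\infty\lesssim\omega(\mu/n)\,(E_\mu+\beta_1).
\]

\emph{Step 3: Gr\"onwall's inequality on the slow scale.} Recall that $\dot z,\dot{\tC}\in\cA(1/D)$. Use the definition of $\cA$ with $S'=\bar S$, together with Step 2, \eqref{eq:rec} and \eqref{eq:step1}. This gives
\[
E_\mu+\beta_1\lesssim\beta_1+\frac1{nD}\sum_{j<\mu}\omega(j/n)\,(E_j+\beta_1).
\]
The weights $\omega(j/n)/(nD)$ sum to $\lesssim1+\alpha$. Hence $E_{\mu_*}\lesssim e^{c\alpha}\beta_1$ for a constant $c=c(R,g)$. For $c_1$ large, this is at most a small multiple of $\cE\le1$. Then $S^{\mu_*}$ is $2R$-regular, so $\mu_*=\lfloor\alpha Dn\rfloor$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $u^0=u(S^0)$. Choose a constant $r_0>0$ such that all states within distance $r_0$ of $S^0$ are $2R$-bounded and satisfy
\[
p\cdot u^0\ge\frac1{2R},\qquad \av{\Delta^2}\ge\frac D{2R},\qquad \tr C\ge\frac D{2R}.
\]
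Since $\dot S\in\cL(1)$, the solution $\bar S$ stays within $r_0/2$ of $S^0$ up to a constant time $\tau_0\le1$.

In this ball, \eqref{eq:step} and the moment bounds that follow it give, in Euclidean norm,
\[
n\,\delta C\,u^0=-(p\cdot u^0)\,\Delta X+O_*(\sqrt D).
\]
These bounds do not require $D\le n$. Since $\mathrm{Var}|X|^2=2\tr C^2\lesssim D$, for $D$ large we have
\[
\av{\Delta^2|X|^2}\ge\av{\Delta^2}\tr C-O(D^{3/2})\gtrsim D^2 .
\]
The mean of $n\,\delta C\,u^0$ has norm $\lesssim\sqrt D$. Hence $(\delta C-\mathbb E\delta C)u^0$ has conditional second moment $\gtrsim D^2/n^2$ and conditional fourth moment $\lesssim D^4/n^4$.

Let $\mathcal M$ be the sum of these martingale differences over $\lfloor\tau_0n\rfloor$ steps, stopped when SGD leaves the ball. Let $\mathcal B$ be the event that $\|S^\mu-\bar S(\mu/n)\|\le x$ for all $\mu\le\tau_0n$, where $x=c\min\{1,\sqrt{D/n}\}$ and $c\le r_0/2$. On $\mathcal B$ the stopping does not occur.

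Suppose that $\mathbb P(\mathcal B)\ge1/2$. Then $\mathbb E|\mathcal M|^2\gtrsim D^2/n$, while Burkholder's inequality gives $\mathbb E|\mathcal M|^4\lesssim D^4/n^2$. By the Paley--Zygmund inequality, $|\mathcal M|\ge c'D/\sqrt n$ with probability at least $c'$, where $c'>0$ does not depend on $c$.

On $\mathcal B$, sum \eqref{eq:rec} for $f=C$. Using $\dot C\in\cL(1)$ and the bounds on the bias and the discretization error, we obtain $|\mathcal M|\lesssim\sqrt D\,(x+1/n)$. For $c$ small and $D,n\ge1/c$, this is less than $c'D/\sqrt n$. The two events are therefore disjoint. In all cases $\mathbb P(\mathcal B)\le\max\{1/2,1-c'\}$, and decreasing $c$ finishes the proof. \qed

\section{Regularity of the ODE: proof of Proposition~\ref{prop:reg}}

We drop the bars. In both parts we work up to the first time at which $R'$-regularity fails. We derive bounds that do not depend on $R'$, and then choose $R'$ strictly larger than all of them, so that this time is never reached.

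\subsection*{Part (i)}

By Lemma~\ref{lem:fast} and \eqref{eq:omega}, the variables $z$, $\tC$ and $\nu$ move by at most $c(R')(\alpha_0+D^{-1/2})$ on $[0,\alpha_0D]$. Also $|r|/\sqrt D+|r_1|\le c(R')D^{-1/2}$. Take $\alpha_0$ small and $D$ large, depending on $R'$. Then $\lambda$ satisfies the inequalities of $2R$-regularity, and $w,P,\tC,\nu$ are bounded in terms of $R$ alone. The damped equations \eqref{eq:m} and \eqref{eq:rho} bound $m$ and $|\rho|/\sqrt D$ in terms of $R$ alone. Identity \eqref{eq:recon} does the same for $\|C\|$. For the remaining bounded values of $D$, use $\|\dot S\|\lesssim1$ and decrease $\alpha_0$.

\subsection*{Part (ii)}

In this proof $\lesssim'$ allows constants depending on $R',R,g,\alpha$, while $\lesssim$ allows only $R,g,\alpha$. We write $o(1)$ for a quantity that is $\lesssim'\varepsilon$. It is made as small as needed by the final choice of $R''$.

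The block structure gives $|\rho(0)|_\infty\lesssim\varepsilon\sqrt D$. By \eqref{eq:rho},
\[
1+|\rho(\tau)|_\infty\lesssim'\omega_1(\tau):=1+\varepsilon\sqrt D\,e^{-\tau/R'} .
\]
Note that $\omega_1/\sqrt D\le2\varepsilon$ and $D^{-1}\int_0^{\alpha D}\omega_1\le\alpha+o(1)$.

\emph{Step 1: the noise term factorizes.} Let $F=F_{c,g'}$ and $F'=F_{c',g'}$, with $c,c'$ unit vectors. We claim that
\begin{equation}\label{eq:fact}
|\av{\Delta^2F}|+\big|\av{\Delta^2FF'}-\av{\Delta^2}\av{FF'}\big|\lesssim'\sqrt D\,\omega_1 .
\end{equation}
Apply \eqref{eq:cov} with $\Psi_2=\Delta$ and $\Psi_1=\Delta F$ or $\Delta FF'$. Two kinds of factor appear.

The first is $\nabla\Delta(Y)\cdot\Sigma\nabla\Delta(Y^t)$. It is an $O(\sqrt D)$-Lipschitz function of $(Y,Y^t)$, so its fluctuation has $L^2$ norm $\lesssim'\sqrt D$. Its mean integrates over $t$ to $\av{\Delta^2}$.

The second is $\nabla F(Y)\cdot\Sigma\nabla\Delta(Y^t)$, or the same with $F'$. It is odd, hence centered. Its gradient in $Y^t$ is bounded. Its gradient in $Y$ is $c\circ g'''(Y)\circ\Sigma\nabla\Delta(Y^t)$, which has $L^2$ norm $\lesssim'1+|\rho|_\infty$ by the computation preceding \eqref{eq:row}. The Gaussian Poincar\'e inequality bounds the $L^2$ norm of this factor by $\lesssim'\omega_1$. It is multiplied by $\Delta$, $\Delta F$ or $\Delta F'$, each of $L^2$ norm $\lesssim'\sqrt D$. This proves \eqref{eq:fact}.

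Consequently $|\zeta|=o(1)$. By \eqref{eq:r}, $|r|=o(1)$ as well. Moreover, in operator norm,
\begin{equation}\label{eq:ee}
D\av{\Delta^2ee^T}=(m+\nu)\,HP^T\diag(w)\Cov(g'(Y))\diag(w)PH+o(1).
\end{equation}

\emph{Step 2: the block structure persists.} Splitting each row and column into its in-block and off-block parts gives
\[
|A_1A_2|_\off\lesssim|A_1|_\off\|A_2\|+\|A_1\||A_2|_\off .
\]
At fixed variances, Taylor's formula in $\Sigma_{kl}$ and Price's identity give, for $k\ne l$,
\begin{equation}\label{eq:pair}
\big|\Cov(\phi_1(Y_k),\phi_2(Y_l))-\av{\phi_1'(Y_k)}\av{\phi_2'(Y_l)}\Sigma_{kl}\big|\lesssim\Sigma_{kl}^2 .
\end{equation}
Since $g''$ is odd, $|\Cov(g'(Y_k),g'(Y_l))|\lesssim\Sigma_{kl}^2$. Thus $|G|_\off\lesssim'|C|_\off$.

The entries of $\Pi-I$ are $\lesssim'1/D$, and those of $\dot\Pi$ are $\lesssim'\omega_1/D^2$. Equations \eqref{eq:split}, \eqref{eq:tC} and \eqref{eq:ee} now give
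\[
|\dot{\tC}|_\off\lesssim'\frac{\omega_1}D\big(|C|_\off+\varepsilon\big).
\]
By \eqref{eq:recon}, $|C-\tC|_\off\lesssim'\omega_1/\sqrt D=o(1)$. Gr\"onwall's inequality yields $|C|_\off=o(1)$, and hence $|\Sigma|_\off=o(1)$.

\emph{Step 3: bounds independent of $R'$.} We have
\begin{gather*}
\av{\Delta g''(Y_k)}-b_k(P\rho)_k=\sum_lw_l\big(\av{g''(Y_k)g(Y_l)}-b_ka_l\Sigma_{kl}\big),\\
D\nu=\sum_{k,l}w_kw_l\big(\av{g(Y_k)g(Y_l)}-a_ka_l\Sigma_{kl}\big).
\end{gather*}
By \eqref{eq:pair}, the off-block terms contribute $o(1)$ per row, both here and in $\Cov(g'(Y))$. The in-block terms are $\lesssim1$. Indeed, $g$ and its derivatives are bounded, $|\Sigma_{kl}|\le\sqrt{q_kq_l}$, and integration by parts gives $(|a_k|+|b_k|)\sqrt{q_k}\lesssim1$. Therefore
\[
\|\Cov(g'(Y))\|+\|G_0\|+|\nu|\lesssim1,
\]
and the off-block part of $G$ has operator norm $o(1)$.

Equations \eqref{eq:m} and \eqref{eq:rho} give, with the second error measured in $\ell^2$,
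\[
\frac{d}{d\tau}\frac m\lambda=-\lambda(2-\theta\lambda)\frac m\lambda+\theta\lambda\nu+o(1),\qquad
\frac{d}{d\tau}\Pi\rho=-\lambda\Pi\rho+o(1).
\]
We have $2-\theta\lambda\ge1/R$ and $\lambda\ge1/R'$, so the first equation gives $m/\lambda\lesssim1$. The second equation, together with $\rho=\Pi\rho+(m/\lambda)Dp$, gives $|\rho|\lesssim\sqrt D$ and $|\rho|_\infty\lesssim\omega_1$. Since $\lambda\lesssim1$, it follows that
\[
|y|_\infty+\|G\|\lesssim\omega_1,\qquad \|\av{\Delta^2ee^T}\|\lesssim1/D,\qquad \|Z\|\lesssim\omega_1(1+\|C\|)/D .
\]
The variances satisfy
\[
\dot q_k=-2(Pp)_k(Py)_k-\frac2D(PHP^TG\Sigma)_{kk}+O(1/D).
\]
The matrix $PHP^T$ is block diagonal, and $G$ is block diagonal up to $o(1)$. Hence $|\dot q|_\infty\lesssim\omega_1(1+|q|_\infty)/D$, and Gr\"onwall's inequality gives $|q|_\infty\lesssim1$.

By \eqref{eq:star}, $\lambda\gtrsim1$. Thus $\|\Pi\|\lesssim1$, $\|\dot\Pi\|\lesssim\omega_1/D$ and $\|C-\tC\|\lesssim1$. Equation \eqref{eq:tC} becomes $\|\dot{\tC}\|\lesssim\omega_1(1+\|\tC\|)/D$, so $\|C\|\lesssim1$. These bounds do not depend on $R'$. We choose $R'$ larger than all of them, and then choose $R''$ large. \qed

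\section{Proof of Corollary~\ref{cor:forget}}

Put $x=D^{-1/2}+\tau/D$. By Lemma~\ref{lem:fast} and \eqref{eq:omega}, the variables $z$, $\tC$ and $\nu$ change by $O(x)$ on $[0,\tau]$. So do $\lambda$, $\varphi$ and, in $\ell^\infty$, $u^\dagger$. The proof of \eqref{eq:nu} applies with $w^\dagger$ in place of $w$, so the nonlinear part of the Task 1 loss also changes by $O(x)$.

Equation \eqref{eq:m} is thus a damped linear equation with constant coefficients and an $O(x)$ perturbation. Its solution is $m(\tau)=m(0)-\mathcal T(\tau)+O(x)$. This proves the formula for $\epsilon^\ddagger$.

For Task 1, note that $\psi=u^\dagger\cdot\Pi\rho/D$. By \eqref{eq:rho}, $\frac{d}{d\tau}\Pi\rho=-\lambda\Pi\rho+\Pi r+\dot\Pi\rho$. The vectors $\Pi r$, $\dot\Pi\rho$ and $\dot u^\dagger$ have Euclidean norm $O(1)$. Hence $\dot\psi=-\lambda\psi+O(D^{-1/2})$, and $\psi(\tau)=\psi(0)e^{-\lambda\tau}+O(x)$. Finally, by \eqref{eq:recon}, the linear part of $2\epsilon^\dagger/D$ is
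\[
\frac{u^\dagger\cdot Cu^\dagger}{D}=\frac{u^\dagger\cdot\tC u^\dagger}{D}+2\varphi\psi+\varphi^2m .
\]
The first term on the right changes by $O(x)$. Substituting $m(\tau)$ and $\psi(\tau)$ gives the formula for $\epsilon^\dagger$. \qed

\end{document}
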